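# Query Efficient Matrix Recovery Needs Nearly Exponential Time, Assuming Exponential Hardness of LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Amsel et al. showed that a matrix from any finite family $\mathcal F$ can be recovered from $O(\sqrt L)$ bounded-precision products with the matrix and its transpose, where $L=\log|\mathcal F|$. Their algorithm enumerates $\mathcal F$. We show that if Learning with Errors (LWE) is exponentially hard, no general algorithm with this query complexity is much faster. We construct succinctly described families of $n\times n$ matrices, with $n=\Theta(L/\log^2L)$, whose members can be recovered in polynomial time from their $n$ diagonal entries. Yet an algorithm given the description and $(1-\epsilon)n$ adaptive two-sided queries, with polynomially bounded integer entries, needs time $2^{\Omega(L/\log L)}$. A second construction gives a similar bound for approximation with arbitrary real queries.

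We also settle the case of unlimited time, with no assumption. For integer queries with entries bounded by a constant, the worst-case query complexity of exact recovery with failure probability $\delta$ is $\Theta\big(\sqrt{L/\log L}+\min\{L,\log(1/\delta)\}\big)$.

## 1 Introduction

In operator learning, an expensive numerical solver is replaced by a surrogate fitted to a few of its outputs. For a linear differential equation the solver is a matrix $A$, and each run is a matrix-vector product, or *matvec* [BT23]. The cost of learning has two parts: running the solver and fitting the surrogate. This paper asks whether both can be small at once.

### 1.1 From Query Complexity to Running Time

An algorithm may adaptively issue right queries $x\mapsto Ax$ and left queries $y\mapsto A^{\mathsf T}y$. A query has *height* $M$ if its entries are integers of magnitude at most $M$. For a finite family $\mathcal F\subset\mathbb R^{n\times n}$, write $L=\log|\mathcal F|$. Amsel et al. [Ams+25a] consider two tasks.

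**Problem 1 (Recovery).** *Given that $A\in\mathcal F$, find $A$ using queries of bounded height.*

**Problem 2 (Approximation).** *For arbitrary $A$, find $\tilde B\in\mathcal F$ with $\|A-\tilde B\|_F\le C\min_{B\in\mathcal F}\|A-B\|_F$, using any real queries.*

They solve Problem 1 with $O(\sqrt L+\log(1/\delta))$ queries. This is quadratically better than the $O(L)$ bound for scalar queries $x^{\mathsf T}Ay$. Their running time is linear in $|\mathcal F|=2^L$, and they raise the question of combining few queries with time $\mathrm{poly}(n,L)$ for compactly represented families.

### 1.2 Prior Work

For Problem 1, [Ams+25a] also proves a lower bound of $\Omega(\sqrt L/\log L)$. The full version [Ams+25b] solves Problem 2 with $C=3+\epsilon$ and $\tilde O(\sqrt L/\epsilon^2)$ queries, and proves an $\Omega(\sqrt{L/\log C})$ lower bound. A 2026 update to it reports $C=1+\epsilon$. Particular families are treated in [HT23; MR26]. These lower bounds are information-theoretic, so they cannot distinguish fast algorithms from slow ones.

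In PAC learning, cryptographic gaps between the sample complexities of efficient and unrestricted learners go back to Decatur, Goldreich and Ron [DGR99] and Servedio [Ser00]. We seek such a gap for a learner that chooses its own queries and receives $n$ numbers from each.

### 1.3 Beyond Pseudorandom Families

A family $\mathcal F_h=\{B_s\}$ is *succinct* if $B_s$ can be computed in $\mathrm{poly}(n)$ time from an index $s$ and a $\mathrm{poly}(n)$-bit description $h$. Our algorithms receive $h$ as input, and all work on $h$ counts toward their running time.

Some succinct families are obviously hard: fill the matrix with the output of a pseudorandom generator. But then the index cannot be found efficiently even from the whole matrix, and $O(L)$ scalar queries are of no use either. This example says nothing about the advantage of matvecs.

We therefore consider families that are computationally easy. Call a succinct family *diagonally decodable* if $s$ can be computed in polynomial time from $h$ and the diagonal of $B_s$. Such a family has an efficient membership test and an efficient recovery algorithm that makes $n$ scalar queries. In particular, its members are not pseudorandom.

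### 1.4 Our Contributions

Our main result is that, for a fast algorithm, a matvec can be worth essentially no more than one entry of the matrix. It uses the exponential hardness of LWE, stated as Assumption 1 in Section 2.1.

**Theorem 1.** *Suppose Assumption 1 holds, and fix $\epsilon\in(0,1)$ and an integer $b\ge0$. There are a constant $c>0$ and diagonally decodable families $\mathcal F_h\subset\mathbb Z^{n\times n}$, with $L=\Theta(n\log^2n)$, such that the following holds for large $n$. No algorithm running in time $2^{cL/\log L}$ solves Problem 1 on these families with probability $1/2$ using $(1-\epsilon)n$ queries of height $n^b$.*

Since $n$ queries suffice, the threshold is sharp. With time exponential in $L$, the algorithm of [Ams+25a] needs only $O(\sqrt n\log n)$ queries on the same families.

The matrices in Theorem 1 have entries with $\tilde O(n)$ bits. A second construction has short entries and also handles real queries.

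**Theorem 2.** *Suppose Assumption 1 holds. There are diagonally decodable families $\mathcal F_h\subset\mathbb Z^{n\times n}$, with $L=\Theta(n\log n)$ and $O(\log n)$-bit entries, for which Problem 2 with $C=n^8$ can be solved in polynomial time from the diagonal of $A$. For every integer $b\ge0$ there is $c>0$ such that, for large $n$, no algorithm with time $2^{cn}$ and $cn/\log n$ queries does either of the following with probability $1/2$:*

*(a) solves Problem 1 with queries of height $n^b$;*

*(b) solves Problem 2 with $C=n^b$ and arbitrary real queries, even if its output may lie outside $\mathcal F_h$.*

Both bounds hold on average over explicit distributions of instances, and both are proved by reductions. For example, a polynomial-time algorithm with $\tilde O(\sqrt L)$ queries for the families of Theorem 2 would solve $k$-dimensional LWE in polynomial time with probability $2^{-\tilde O(\sqrt k)}$.

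With unlimited time, we close the gap between the bounds of [Ams+25a]. Neither of them is tight.

**Theorem 3.** *Fix a height $M\ge1$. For large $L$ and $0\le\delta<1/2$, the worst-case query complexity of Problem 1 with failure probability $\delta$, over all $n$ and all families of size at most $2^L$, is*
$$\Theta\Big(\sqrt{L/\log L}+\min\{L,\log(1/\delta)\}\Big).$$

In particular, deterministic algorithms need $\Theta(L)$ queries.

**Remark 1.** Theorems 1 and 2(a) need a complexity assumption. A matrix of rank $r$ annihilates a random sign vector with probability at most $2^{-r}$ [Odl88]. So after $r=\lceil\sqrt L\rceil+3$ random right queries, with probability $0.99$ every consistent $B\in\mathcal F$ has $\operatorname{rank}(A-B)<r$. If $\mathrm P=\mathrm{NP}$, such a $B$ can be found in polynomial time for any succinct family. Standard low-rank recovery then finds $A-B$ from $O(r)$ further sign queries.

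**Remark 2.** Our families are designed to be hard, and we make no claim about natural families such as butterfly matrices. We also do not know whether the gap persists when Problem 2 can be solved efficiently with *constant* $C$ from $\tilde O(L)$ scalar queries.

## 2 Preliminaries

**Notation.** Logarithms are base 2, $e_i$ is a standard basis vector, and $[v]_Q\in\{0,\dots,Q-1\}$ is the residue of $v$ modulo $Q$. For a run of an algorithm, $X$ and $Y$ are the matrices whose columns are its right and left queries. Our reductions stop a simulated algorithm if it exceeds its time or query budget.

Real responses may be read to any precision, at one step per bit. We treat Gaussian sampling as exact. For a time-$T$ algorithm, using $\mathrm{poly}(T,n)$ bits per Gaussian changes probabilities by at most $2^{-n^2}$, which affects none of our bounds.

We repeatedly use the following observation, which follows by induction on the queries.

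**Fact 1.** *Fix an algorithm's input and coins, and let $X,Y$ be its queries on $A$. If $X^{\mathsf T}w=0$ and $Y^{\mathsf T}u=0$, then it has the same run on $A+\lambda uw^{\mathsf T}$ for every scalar $\lambda$.*

### 2.1 Learning with Errors

Let $\chi$ be the distribution on $\{-k,\dots,k\}$ with $\chi(j)\propto e^{-j^2/2k}$. An LWE instance [Reg09] has a secret $s\sim\chi^k$ and samples $(a_i',\beta_i)$, where
$$\beta_i=[\langle a'_i,s\rangle+\nu_i]_Q .$$
The $a_i'\in\mathbb Z_Q^k$ are uniform, $\nu_i\sim\chi$, and all draws are independent. Drawing the secret from $\chi$ is no easier than drawing it uniformly [ACPS09].

**Assumption 1.** *For every integer $\alpha\ge2$ there is $\gamma>0$ such that the following holds, with $Q$ the least prime above $k^\alpha$. Every randomized algorithm that runs in time $2^{\gamma k}$ on $k^3$ samples finds $s$ with probability less than $2^{-\gamma k}$, for all large $k$.*

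This is stronger than the polynomial hardness usually assumed in cryptography. It agrees with the known attacks, which take time $2^{\Omega(k)}$ for these parameters [HKM18].

To get small families, we replace noise by rounding, as in [BPR12; Bog+16]. Fix integers $m,\tau\ge1$, and suppose
$$\Delta=100km,\qquad Q\ge100\Delta(\tau+1)m.\tag{1}$$
A description is a list $h=(a_i,\theta_i)_{i\le m}$ with $a_i\in\mathbb Z_Q^r$ and $\theta_i\in\mathbb Z_Q$. For $s\in\{-k,\dots,k\}^r$, define
$$v_i=[\langle a_i,s\rangle+\theta_i]_Q,\qquad R_h(s)_i=\lfloor v_i/\Delta\rfloor .$$
Call $(h,s)$ *good* if, for every $i$,
$$\Delta(\tau+1)\le v_i<Q-\Delta(\tau+1)\quad\text{and}\quad k\le[v_i]_\Delta<\Delta-k.$$
For uniform $h$, each $v_i$ is uniform. Hence, for every $s$,
$$\Pr_h[(h,s)\text{ is not good}]\le m\left(\frac{2\Delta(\tau+1)}Q+\frac{4k}\Delta\right)\le0.06.\tag{2}$$

The next claim subtracts a linear function of the unknown secret from $R_h(s)$. It adapts the device used for key-dependent encryption in [ACPS09].

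**Claim 1.** *Fix $t_1,\dots,t_m\in\mathbb Z^r$ with $|\langle t_i,s\rangle|\le\tau$ for all $s\in\{-k,\dots,k\}^r$. From $m$ LWE samples with a secret $s$ in this set, one can compute in polynomial time a description $h$, uniform and independent of $s$, and a vector $R'$. Whenever $(h,s)$ is good,*
$$R'_i=R_h(s)_i-\langle t_i,s\rangle\quad\text{for all }i.$$

*Proof.* Set $a_i=a_i'+\Delta t_i \bmod Q$, draw $\theta_i$ uniformly, and let $R_i'=\lfloor[\beta_i+\theta_i]_Q/\Delta\rfloor$. Then $h$ is uniform for every $s$, and
$$\beta_i+\theta_i\equiv v_i-\Delta\langle t_i,s\rangle+\nu_i\pmod Q.$$
By the first goodness condition, the right side lies in $[0,Q)$. By the second, $\lfloor(v_i+\nu_i)/\Delta\rfloor=\lfloor v_i/\Delta\rfloor$. □

### 2.2 Warm-Up: Hiding a Rank-One Matrix

A few queries miss a random rank-one matrix with small but positive probability. This already limits how reliable an algorithm can be.

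**Claim 2.** *Let $n=2(2M+1)^q$ and $\mathcal F=\{(e_i-e_{i'})(e_j-e_{j'})^{\mathsf T}:i,i',j,j'\le n\}$. Any algorithm making $q$ queries of height $M$ fails on some member with probability at least $1/(2n^2)$.*

*Proof.* We may assume that the algorithm is correct on $0\in\mathcal F$ with probability at least $1/2$. Fix coins for which it is. The rows of $X$ take at most $n/2$ values. So independent uniform indices $j,j'$ are distinct and index equal rows with probability at least $2/n-1/n=1/n$. The same holds for $i,i'$ and $Y$.

By Fact 1, with probability at least $1/n^2$ the resulting member is nonzero and the algorithm outputs $0$. Averaging over the coins proves the claim. □

Our reductions use events of the same kind. Their probability is $2^{-\tilde O(q)}$, which is large enough to contradict Assumption 1.

## 3 Main Result

We expand the index $s$ into $k$ matrices and mask each coordinate of $s$ with the trace of one of them. This resembles Rivest's all-or-nothing transform [Riv97]. Anyone who reads the diagonal can remove the masks.

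The difficulty is that a reduction cannot build $B_s$, since $B_s$ reveals the secret. It can, however, build $B_s$ minus a multiple of a chosen rank-one matrix, with the multiple set to cancel $s$ from the masked values. If the algorithm's queries miss that rank-one matrix, it outputs $B_s$ anyway.

Guessing an adversary's choices in advance is a standard technique [BB04]. Here, guessing all the queries would cost about $n^2$ bits, far more than the length of the secret. We only need to guess two short vectors.

**Claim 3.** *Let $X,Y$ have $q_1,q_2$ columns of height $M$, with $q_1+q_2\le(1-\epsilon)n$. Let $N=\lceil(nM)^{3/\epsilon}\rceil$. There are $u,w\in\mathbb Z^n$, with entries of magnitude less than $N$, such that*
$$X^{\mathsf T}w=0,\qquad Y^{\mathsf T}u=0,\qquad\langle u,w\rangle\ne0.$$

*Proof.* We use the pigeonhole argument behind Siegel's lemma. On the box $\{0,\dots,N-1\}^n$, the map $X^{\mathsf T}$ takes at most $(nMN)^{q_1}$ values. Some fiber therefore has at least $N^{n-q_1-\epsilon n/3}$ points.

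A $d$-dimensional affine subspace contains at most $N^d$ points of the box, since some $d$ coordinates determine the others. So differences of points in the fiber span a space of dimension at least $n-q_1-\epsilon n/3$. These differences lie in $\ker X^{\mathsf T}$ and have entries of magnitude less than $N$.

The same argument applies to $Y$. The two dimensions sum to at least $n+\epsilon n/3>n$, so the two spaces are not orthogonal. Hence some pair of differences has nonzero inner product. □

**Parameters.** Let $M=n^b$ and take $N$ from Claim 3. Let $k=Dn\lceil\log n\rceil$, for an integer constant $D\ge1$ chosen below. Let $p$ be the least prime above $2kN^2$, and set $m=kn^2$ and $\tau=pkN^2$.

Since $n\le k$, there is $\alpha$, depending only on $\epsilon$ and $b$, such that the least prime $Q>k^\alpha$ satisfies (1). In particular, $Q>p$. Let $\gamma$ be the constant from Assumption 1. It does not depend on $D$.

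**Definition 1.** For $s\in\{-k,\dots,k\}^k$, arrange $R_h(s)$ into $n\times n$ matrices $R_1,\dots,R_k$. The family $\mathcal F_h$ consists of the matrices
$$B_s=\sum_{\ell=1}^k\left(Q^{2\ell-2}R_\ell+Q^{2\ell-1}\kappa_\ell I\right),\qquad\kappa_\ell=[s_\ell+\operatorname{tr}R_\ell]_p .$$

**Algorithm 1** Solving LWE by Matrix Recovery

**Input:** $m$ LWE samples with secret $s$, and a recovery algorithm $\mathcal A$.
**Output:** A guess for $s$.

1. Draw $u,w$ uniformly from $\{-(N-1),\dots,N-1\}^n$. Abort if $\langle u,w\rangle=0$.
2. Find $\lambda\in\{0,\dots,p-1\}$ with $\lambda\langle u,w\rangle\equiv-1\pmod p$.
3. Apply Claim 1 with $t_{\ell ij}=\lambda u_iw_je_\ell$, obtaining $h$ and matrices $R_1',\dots,R'_k$.
4. Form $A'=\sum_\ell\left(Q^{2\ell-2}R'_\ell+Q^{2\ell-1}[\operatorname{tr}R'_\ell]_p\,I\right)$.
5. Run $\mathcal A$ on description $h$, answering its queries with $A'$.
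6. **Return** the index decoded from the diagonal of its output.

*Proof of Theorem 1.*

**Decoding.** The base-$Q$ digits of the diagonal of $B_s$ give every $\kappa_\ell$ and the diagonal of every $R_\ell$. These give $s_\ell$ modulo $p$, and hence $s_\ell$, since $p>2k$. So $\mathcal F_h$ is diagonally decodable, and
$$L=k\log(2k+1)=\Theta(n\log^2n).$$

Now suppose that $\mathcal A$ runs in time $T$, makes at most $(1-\epsilon)n$ queries of height $M$, and recovers $B_s$ with probability at least $1/2$. The probability is over uniform $h$, $s\sim\chi^k$, and its coins.

**The simulated matrix.** Step 2 is possible because $0<|\langle u,w\rangle|<nN^2<p$. In Step 3, $|\langle t_{\ell ij},s\rangle|\le pkN^2=\tau$, so Claim 1 applies. If $(h,s)$ is good, then
$$R'_\ell=R_\ell-\lambda s_\ell uw^{\mathsf T},\qquad\operatorname{tr}R'_\ell\equiv\operatorname{tr}R_\ell+s_\ell\equiv\kappa_\ell\pmod p.$$
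Therefore
$$A'=B_s-\lambda\Big(\sum_\ell Q^{2\ell-2}s_\ell\Big)uw^{\mathsf T}.\tag{3}$$

**Success probability.** By Claim 1, the joint distribution of $h$, $s$ and the coins of $\mathcal A$ is the same for every non-aborting pair $(u,w)$. By (2), with probability at least $0.44$ under this distribution, $(h,s)$ is good and $\mathcal A$ succeeds when run on the true matrix $B_s$.

For each such outcome, Claim 3 supplies a non-aborting pair $(u,w)$ orthogonal to the left and right queries of that run. If Step 1 draws this pair, then (3) and Fact 1 show that $\mathcal A$ also outputs $B_s$ on $A'$. So Algorithm 1 returns $s$ with probability at least
$$0.44\,(2N)^{-2n}\ge2^{-D_0n\log n},$$
where $D_0$ depends only on $\epsilon$ and $b$. Choosing $D\ge D_0/\gamma$ makes this at least $2^{-\gamma k}$.

**Running time.** Algorithm 1 uses $m\le k^3$ samples and time $\mathrm{poly}(T,k)$. Assumption 1 forces $T=2^{\Omega(k)}=2^{\Omega(L/\log L)}$. □

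## 4 Short Entries and Real Queries

For Theorem 2, we put the index directly on the diagonal. Let $n=4k$, $m=n(n-1)$ and $\tau=k$. Other dimensions are handled by padding with zeros. The least prime $Q>k^7$ satisfies (1) for large $k$.

**Definition 2.** For $s\in\{-k,\dots,k\}^n$, let $B_s$ have diagonal $s$ and off-diagonal entries $R_h(s)$. Let $\mathcal F_h=\{B_s\}$.

A rank-one matrix can cancel many diagonal entries at once, and Claim 1 accounts for its effect off the diagonal. To handle real queries we need an approximate form of the pigeonhole argument.

**Claim 4.** *Let $Z$ have at most $q$ columns, each of norm at most $1$. Let $N\ge1$ and $0<\eta\le1$. If $\xi,\xi'\in[0,N]^n$ are independent and identically distributed, then*
$$\Pr\left[\|Z^{\mathsf T}(\xi-\xi')\|_\infty<\eta\right]\ge K^{-q},\qquad K=2N\sqrt n/\eta.$$

*Proof.* Each coordinate of $Z^{\mathsf T}\xi$ lies in an interval of length $N\sqrt n$. So $Z^{\mathsf T}\xi$ lies in one of at most $K^q$ disjoint half-open cubes of side $\eta$. By Cauchy–Schwarz, two independent copies share a cube with probability at least $K^{-q}$. □

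We also use a standard likelihood computation, of the kind found in [SER18].

**Claim 5.** *Run a deterministic algorithm on $B+\sigma G$, where $G$ has independent standard Gaussian entries. Let $P_X,P_Y$ project onto the spans of its right and left queries, and let $\mathcal P(E)=EP_X+P_YE(I-P_X)$. For fixed $E$, the law of the transcript on $B+E+\sigma G$ has density*
$$\exp\left(\frac{\langle\mathcal P(E),G\rangle}{\sigma}-\frac{\|\mathcal P(E)\|_F^2}{2\sigma^2}\right)$$
*with respect to its law on $B+\sigma G$.*

*Proof.* The map $\mathcal P$ is the orthogonal projection onto the matrix directions observed by the queries. The new information in each response consists of inner products with orthonormal matrices $E_j$. These are determined by the past and are orthogonal to all earlier ones.

Given the past, each $\langle G,E_j\rangle$ is standard Gaussian, and adding $E$ shifts the mean of that observation by $\langle E,E_j\rangle$. Multiplying the one-dimensional density ratios gives the formula. □

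**Algorithm 2** Solving LWE with Short Entries

**Input:** $m$ LWE samples of dimension $k$, an algorithm $\mathcal A$, and $\sigma\ge0$.
**Output:** A guess for the secret.

1. Let $w$ be the difference of two independent uniform vectors in $\{0,1\}^n$. Abort if $w$ has fewer than $k$ nonzero entries. Otherwise let $J$ be its first $k$ nonzero positions.
2. Extend the samples to dimension $n$, with the unknown secret in the positions $J$ of a vector $s$. To do so, draw the other $s_i$ from $\chi$, draw the other coordinates of each sample vector uniformly, and add their contribution to the sample value.
3. Apply Claim 1 with $t_{ij}=w_iw_je_i$ for $i\in J$, and $t_{ij}=0$ otherwise, obtaining $h$ and $R'$.
4. Let $B'$ have off-diagonal entries $R'$. Set $B'_{ii}=0$ for $i\in J$, and $B'_{ii}=s_i$ otherwise.
5. With $N=nk$, draw $\zeta$ uniformly from $\{0,\dots,N\}^n$ and $\zeta'$ uniformly from $\{-k,\dots,N+k\}^n$. Draw a standard Gaussian matrix $G$.
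6. Run $\mathcal A$ on description $h$ and the matrix $A'=B'+(\zeta-\zeta')w^{\mathsf T}+\sigma G$.
7. **Return** the diagonal of its output, restricted to $J$ and rounded to integers.

*Proof of Theorem 2.*

**Decoding.** The family is diagonally decodable, with $L=n\log(2k+1)$. For Problem 2, round each diagonal entry of $A$ to the nearest element of $\{-k,\dots,k\}$, and output the corresponding member.

Write $\mathrm{OPT}=\min_s\|A-B_s\|_F$. If $\mathrm{OPT}<1/2$, the output is optimal. Otherwise, since the family has diameter at most $nQ$, the error is at most $(1+2nQ)\mathrm{OPT}\le n^8\,\mathrm{OPT}$.

**The simulated matrix.** Let $z_i=s_iw_i$ for $i\in J$, and $z_i=0$ otherwise. If $(h,s)$ is good, then $B'=B_s-zw^{\mathsf T}$, because $w_i^2=1$ on $J$. Hence
$$A'=B_s+uw^{\mathsf T}+\sigma G,\qquad u=\zeta-(\zeta'+z).\tag{4}$$
For every non-aborting choice of $(w,\zeta,\zeta')$, the description $h$ is uniform and $s\sim\chi^n$ is independent of it.

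Fix $s$, and fix matrices $Z_1,Z_2$ as in Claim 4. Let $\mathcal E$ be the event that Step 1 does not abort and
$$\|Z_1^{\mathsf T}w\|_\infty<\eta,\qquad\|Z_2^{\mathsf T}u\|_\infty<\eta,\qquad\|u\|_\infty\le N.$$
By Hoeffding's inequality, Step 1 aborts with probability at most $e^{-n/8}$. Given $w$, the vector $\zeta'+z$ lies in $\{0,\dots,N\}^n$ with probability at least $(1+2/n)^{-n}\ge e^{-2}$. Conditioned on this, it is uniform there. Two applications of Claim 4 give
$$\Pr[\mathcal E]\ge(K^{-q}-e^{-n/8})\,e^{-2}K^{-q}\ge K^{-2q}/15,\tag{5}$$
provided $K^{-q}\ge2e^{-n/8}$. In both cases below, $K$ is bounded by a power of $n$ that depends only on $b$. So this condition holds for $q\le cn/\log n$ with $c$ small.

**Case (a): exact recovery.** Set $\sigma=0$, and suppose $\mathcal A$ recovers $B_s$ with probability at least $1/2$. With probability at least $0.44$, it succeeds on $B_s$ and $(h,s)$ is good. Fix such an outcome.

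Apply (5) with $\eta=n^{-b-1/2}$, $Z_1=\eta X$ and $Z_2=\eta Y$. On $\mathcal E$, the integer vectors $X^{\mathsf T}w$ and $Y^{\mathsf T}u$ have entries of magnitude less than $1$, so they vanish. By (4) and Fact 1, Algorithm 2 then finds the secret. Its success probability is at least $K^{-2q}/100$.

**Case (b): approximation.** Set $\sigma=1/(20n^{b+1})$. Suppose $\mathcal A$ achieves factor $n^b$ on $B_s+\sigma G$ with probability at least $1/2$.

By (2) and Markov's inequality, with probability at least $0.37$ it does so, $(h,s)$ is good, and $\|G\|_F\le4n$. Call such an outcome *favorable*. The output is then within $(n^b+1)4n\sigma\le0.4$ of $B_s$, so its diagonal rounds to $s$.

Fix a favorable outcome. Apply (5) with $\eta=\sigma/(16Nn^2)$, taking $Z_1,Z_2$ to be orthonormal bases for the spans of its right and left queries. On $\mathcal E$,
$$\|\mathcal P(uw^{\mathsf T})\|_F\le\|u\|\,\|P_Xw\|+\|P_Yu\|\,\|w\|\le2Nn\eta=\frac\sigma{8n}.$$
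So the density in Claim 5, with $E=uw^{\mathsf T}$, is at least $\exp(-1/2-1/(128n^2))\ge1/2$.

By (4) and Claim 5, the success probability of Algorithm 2 is at least the expectation of this density over favorable outcomes and non-aborting $(w,\zeta,\zeta')$. Integrating first over $(w,\zeta,\zeta')$ bounds it below by
$$0.37\cdot\tfrac12\cdot K^{-2q}/15\ge K^{-2q}/100.$$

**Conclusion.** In both cases, Algorithm 2 uses $m\le k^3$ samples and time $\mathrm{poly}(2^{cn},n)$, and succeeds with probability $2^{-O(cn)}$. For small $c$, this contradicts Assumption 1. □

## 5 Tight Bounds with Unlimited Time

We refine the large-bucket idea of [Ams+25a]. There, a random left query is credited with rejecting a wrong candidate for $Ax$ with probability $1/2$. It does much better when the error has many nonzero entries, as in coin weighing [ER63]. Errors with few nonzero entries can be corrected afterwards.

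We use the Littlewood–Offord inequality of Erdős [Erd45]: a vector with at least $\rho$ nonzero entries is orthogonal to a uniform sign vector with probability at most $\rho^{-1/2}$. For any nonzero vector, this probability is at most $1/2$.

*Proof of Theorem 3.*

**Lower bound.** The family in Claim 2 has $\log|\mathcal F|=O(q)$ and forces failure probability $2^{-O(q)}$. This gives the term $\min\{L,\log(1/\delta)\}$.

For the other term, we use the counting argument of [Ams+25a] with a larger alphabet. Take all $r\times r$ matrices with entries in $\{0,\dots,W-1\}$, where $W=(rM)^2$. Each coordinate of a response takes at most $rMW=W^{3/2}$ values.

For fixed coins, $r/2$ queries therefore produce at most $W^{3r^2/4}$ transcripts. A uniform member is recovered with probability at most $W^{-r^2/4}<1/2$. The family has at most $2^L$ members for some $r=\Theta(\sqrt{L/\log L})$.

**Upper bound.** By a union bound, some $\lceil2L\rceil+1$ sign vectors distinguish all pairs of members. This handles $\log(1/\delta)\ge L$. Otherwise set
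$$d=\sqrt{L\log L},\qquad\rho=\lceil L^{1/4}\rceil,\qquad q=\left\lceil C_0\left(\sqrt{L/\log L}+\log(1/\delta)\right)\right\rceil,$$
where $C_0$ is a large constant. Below, $x$ ranges over $\{-1,1\}^n$.

*Step 1: short lists.* Make $q$ random sign queries on the right. Let $\mathcal C_i$ be the set of members consistent with the first $i$ responses. Call $z$ *heavy* for $(i,x)$ if at least $2^{-d}|\mathcal C_i|$ members of $\mathcal C_i$ map $x$ to $z$. There are at most $2^d$ such vectors. Call $i\in\{0,\dots,q-1\}$ *settled* if $Ax$ is heavy for at least $9/10$ of all $x$.

If $i$ is not settled, then $|\mathcal C_{i+1}|<2^{-d}|\mathcal C_i|$ with conditional probability at least $1/10$. Such a drop occurs at most $L/d$ times, since every $\mathcal C_i$ contains $A$. So the probability that no index is settled is at most $\Pr[\mathrm{Bin}(q,1/10)\le L/d]\le\delta/3$. Let $i$ be the first settled index.

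*Step 2: finding all but a few rows.* Compute $\Pi A$ for an independent $q\times n$ sign matrix $\Pi$. For each $j<q$ and each $x$, let $f_j(x)$ be a vector $z$ that is heavy for $(j,x)$ and satisfies $\Pi z=\Pi Ax$. If there is none, let $f_j(x)=0$. Computing these functions takes no further queries.

Fix $x$. The probability that some vector heavy for $(i,x)$ passes this test, while differing from $Ax$ in more than $\rho$ coordinates, is at most $2^d\rho^{-q/2}\le\delta/30$. By Markov's inequality, with probability $1-\delta/3$ this happens for at most $1/10$ of all $x$. In that case $f_i(x)$ is within Hamming distance $\rho$ of $Ax$ for at least $8/10$ of all $x$.

For each $j$, choose $B_j\in\mathcal F$ such that $B_jx$ is within distance $\rho$ of $f_j(x)$ for at least $8/10$ of all $x$. Choose arbitrarily if there is no such member. For $j=i$ there is one, namely $A$.

Thus $(A-B_i)x$ has at most $2\rho$ nonzero entries on a set $S$ of measure at least $6/10$. Each nonzero row of $A-B_i$ has nonzero inner product with at least half of all $x$, and so with a subset of $S$ of measure at least $1/10$. Summing over rows shows that $A-B_i$ has at most $20\rho$ nonzero rows.

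*Step 3: reading the remaining rows.* Compute $AV$ for a fresh $n\times q$ sign matrix $V$. For each $j$, fix $20\rho+1$ nonzero rows of $A-B_j$, or all of them if there are fewer. With probability at least $1-q(20\rho+1)2^{-q}\ge1-\delta/3$, none of these rows is annihilated by $V$.

Choose any $j$ for which $(A-B_j)V$ has at most $20\rho$ nonzero rows. The index $i$ qualifies. These rows are then exactly those in which $A$ and $B_j$ differ, and we read them with standard basis queries on the left.

The algorithm recovers $A$ with probability at least $1-\delta$, using at most $3q+20\rho=O\big(\sqrt{L/\log L}+\log(1/\delta)\big)$ queries of height $1$. □

## References

[ACPS09] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. "Fast cryptographic primitives and circular-secure encryption based on hard learning problems". *CRYPTO*, 2009.

[Ams+25a] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. "Query Efficient Structured Matrix Approximation". Workshop paper, 2025.

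[Ams+25b] The same authors. "Query Efficient Structured Matrix Learning". arXiv:2507.19290, 2025, updated 2026.

[BB04] D. Boneh and X. Boyen. "Efficient selective-ID secure identity-based encryption without random oracles". *EUROCRYPT*, 2004.

[Bog+16] A. Bogdanov, S. Guo, D. Masny, S. Richelson, and A. Rosen. "On the hardness of learning with rounding over small modulus". *TCC*, 2016.

[BPR12] A. Banerjee, C. Peikert, and A. Rosen. "Pseudorandom functions and lattices". *EUROCRYPT*, 2012.

[BT23] N. Boullé and A. Townsend. "Learning elliptic partial differential equations with randomized linear algebra". *Found. Comput. Math.* 23, 2023.

[DGR99] S. Decatur, O. Goldreich, and D. Ron. "Computational sample complexity". *SIAM J. Comput.* 29, 1999.

[ER63] P. Erdős and A. Rényi. "On two problems of information theory". *Publ. Math. Inst. Hungar. Acad. Sci.* 8, 1963.

[Erd45] P. Erdős. "On a lemma of Littlewood and Offord". *Bull. Amer. Math. Soc.* 51, 1945.

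[HKM18] G. Herold, E. Kirshanova, and A. May. "On the asymptotic complexity of solving LWE". *Des. Codes Cryptogr.* 86, 2018.

[HT23] D. Halikias and A. Townsend. "Structured matrix recovery from matrix-vector products". *Numer. Linear Algebra Appl.* 31, 2023.

[MR26] C. Musco and I. Ramesh. "Nearly Instance Optimal Sparse Matrix Approximation from Matrix-Vector Products". arXiv:2606.12179, 2026.

[Odl88] A. Odlyzko. "On subspaces spanned by random selections of ±1 vectors". *J. Combin. Theory Ser. A* 47, 1988.

[Reg09] O. Regev. "On lattices, learning with errors, random linear codes, and cryptography". *J. ACM* 56, 2009.

[Riv97] R. Rivest. "All-or-nothing encryption and the package transform". *FSE*, 1997.

[Ser00] R. Servedio. "Computational sample complexity and attribute-efficient learning". *J. Comput. Syst. Sci.* 60, 2000.

[SER18] M. Simchowitz, A. El Alaoui, and B. Recht. "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law". *STOC*, 2018.
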